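\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Sharp limits for diagonal dominance criteria and eigenvalue inclusion regions valid for all pairs of $G$-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song gave thirteen families of nonsingularity criteria that use only the moduli of the diagonal entries and the values of two $G$-functions, and that are valid for every choice of these functions. We determine how far criteria of this kind can be improved when the two vectors of values are positive. The thirteen families together are equivalent to one condition of Ostrowski. If the two vectors are at Hilbert projective distance $\Delta$, no criterion of this kind relaxes that condition by a factor greater than $\sqrt{\cosh(\Delta/4)}$, and this bound is sharp in every order $n\ge3$. We give an explicit criterion, formed from harmonic means of products over index sets, that is optimal for $n\le3$ and is within the golden ratio $\varphi$ of optimal for all $n$. No smaller constant makes this criterion valid in all orders. The optimal threshold can be approximated within $\varphi+\varepsilon$ in polynomial time, but it is NP-hard to approximate within some constant greater than one. The corresponding eigenvalue inclusion regions are described.

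\vskip.5cm
{\it AMS classification (2010):} 15A18, 15A42, 15B48, 68Q17
\end{abstract}

\tableofcontents

\section{Introduction}

Ger\v{s}gorin's theorem has two classical refinements. One replaces discs by ovals of Cassini \cite{Br}. The other replaces row sums by geometric means of row and column sums. Let $A=[a_{i,j}]\in\mathbb{C}^{n\times n}$, and let $r_i(A)$ and $c_i(A)$ be its deleted absolute row and column sums. Ostrowski \cite{Os} combined the two refinements as follows.

\medskip
{\bf Ostrowski--Brauer Theorem:}\medskip

{\it Let $u=r(A)$ and $v=c(A)$. The matrix $A$ is nonsingular if, for some $\beta\in[0,1]$,}
\begin{equation}\label{OB}
|a_{i,i}||a_{j,j}|>(u_iu_j)^{\beta}(v_iv_j)^{1-\beta},\qquad i\ne j.
\end{equation}

The functions that can replace the row sums in Ger\v{s}gorin's theorem are the $G$-functions of Nowosad and Hoffman; see \cite{CV,Va}. The theorem above remains true when $u$ and $v$ are the values of any two $G$-functions. Song \cite{So} placed this fact in a general framework, in which a monotonic function $F$ compares the diagonal with the pair $(u,v)$. That paper constructs thirteen families of functions $F$ that are valid for all pairs of $G$-functions, derives 27 kinds of inclusion regions from them, and asks for further constructions. We call a function $F$ with this validity property \emph{universal}, and we ask how strong a universal $F$ can be.

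For one vector of radii, Brauer's ovals cannot be improved \cite{VK}. Smaller regions are known when more information is used. Brualdi \cite{Bru} uses the digraph of $A$, and Kolotilina \cite{Ko} combines the digraph with row and column sums of several diagonally similar matrices. Other regions, including the recent ones in \cite{CMP}, use individual entries. Products of row sums over general families of index sets are studied in \cite{BBCH}. To our knowledge, no published universal criterion for two $G$-functions goes beyond (\ref{OB}).

In this paper we compare (\ref{OB}) with the best that all universal functions together can achieve. For positive $u$ and $v$ the results are as follows.

\begin{itemize}
\item[(1)] For a fixed pair of $G$-functions, the conditions of \cite{So} together are equivalent to (\ref{OB}) (Theorem \ref{collapse}).

\item[(2)] Let $\varphi=(1+\sqrt5)/2$. The matrix $A$ is generalized diagonally dominant if there is $\lambda\in[0,1]$ such that, for every index set $S$ with $|S|\ge2$,
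\begin{equation}\label{new}
\prod_{i\in S}|a_{i,i}|>\varphi^{|S|}\left(\frac{\lambda}{\prod_{i\in S}u_i}+\frac{1-\lambda}{\prod_{i\in S}v_i}\right)^{-1}.
\end{equation}
Conversely, all data accepted by a universal $F$ satisfy this condition with $1$ in place of $\varphi$. For $n\le3$ the factor $\varphi^{|S|}$ can be omitted, but no constant below $\varphi$ works for all $n$ (Theorems \ref{golden} and \ref{sharp}, Corollary \ref{crit}).

\item[(3)] Let $\Delta=\max_{i,j}\log\bigl(u_iv_j/(u_jv_i)\bigr)$. If a universal $F$ accepts a diagonal, then (\ref{OB}) accepts that diagonal multiplied by $\sqrt{\cosh(\Delta/4)}$. This factor is sharp for every $\Delta$ and every $n\ge3$. For $n=3$ it is attained with ordinary row and column sums, so the gain over \cite{So} is unbounded even for that pair (Theorem \ref{cosh}).

\item[(4)] The optimal threshold can be approximated in polynomial time within $\varphi+\varepsilon$. Unless $\mathrm{P}=\mathrm{NP}$, a loss by some constant factor cannot be avoided (Theorem \ref{hard}).
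\end{itemize}

The impossibility statements concern universal criteria. They do not restrict criteria that use the digraph, or that are valid only for one particular pair of $G$-functions.

Section 2 contains the definitions and the lemmas on cycles. Section 3 expresses the reach of universal functions as an extremal problem for the Perron root. Section 4 proves the sharp bounds and the complexity result. Section 5 treats eigenvalue inclusion regions, and Section 6 lists some remaining questions.

\section{Some concepts and lemmas}

Let $n\ge2$ and $\N=\{1,\dots,n\}$. Let $\mathcal{S}_n$ be the family of subsets of $\N$ with at least two elements. Inequalities and quotients of vectors are taken componentwise, and $\one$ is the vector of ones. For a vector $x$ and a set $S$ we write
\[
x^S=\prod_{i\in S}x_i,\qquad x(S)=\sum_{i\in S}x_i .
\]

Let $\mathcal{B}_n$ be the set of nonnegative $n\times n$ matrices with zero diagonal. For $B\in\mathcal{B}_n$ and $u>0$ put $\rho_u(B)=\rho(\diag(u)^{-1}B)$, where $\rho$ is the spectral radius. For $A\in\mathbb{C}^{n\times n}$, let $D(A)$ be its diagonal part, $d(A)=|D(A)|\one$ and $B(A)=|A-D(A)|$. The matrix $A$ is generalized diagonally dominant, written $A\in GDD$, exactly when $d(A)>0$ and $\rho_{d(A)}(B(A))<1$. Such a matrix is nonsingular.

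We use two standard facts about a nonnegative matrix $C$. First, $\rho(C)\le1$ if and only if $\det(I-tC)>0$ for $0\le t<1$. Second, $\rho(C)<1$ if and only if all principal minors of $I-C$ are positive.

\begin{definition}[\cite{CV,Va}]
A map $g:\mathbb{C}^{n\times n}\to\mathbb{R}^n_+$ that depends only on $B(A)$ is a $G$-function if $d(A)>g(A)$ implies that $A$ is nonsingular. The set of $G$-functions is denoted by $\G_n$.
\end{definition}

The first lemma is a form of Fan's theorem \cite{Fa}.

\begin{lemma}\label{fan}
Let $u>0$.
\begin{itemize}
\item[\rm(i)] If $g\in\G_n$ and $g(A)\le u$, then $\rho_u(B(A))\le1$.
\item[\rm(ii)] If $\rho_u(B(A))\le1$, then $g(A)=u$ for some $g\in\G_n$.
\end{itemize}
\end{lemma}

\begin{proof}
If $s=\rho_u(B(A))>1$, then $s\diag(u)-B(A)$ is singular and its diagonal exceeds $g(A)$. This proves (i). For (ii), put $g(A')=u$ when $B(A')=B(A)$, and $g(A')=r(A')$ otherwise. In both cases $d(A')>g(A')$ implies $A'\in GDD$.
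\end{proof}

\begin{definition}
For $w:\mathcal{S}_n\to\mathbb{C}$ and $U\subseteq\N$, let
\[
Z_w(U)=\sum(-1)^kw(S_1)\cdots w(S_k).
\]
The sum is over all unordered families $\{S_1,\dots,S_k\}$, $k\ge0$, of pairwise disjoint members of $\mathcal{S}_n$ contained in $U$. We call $w$ subcritical if $w\ge0$ and $Z_w(U)>0$ for all $U$.
\end{definition}

Write $U-i$ for $U\setminus\{i\}$. Sorting the families by the member that contains $i\in U$ gives
\begin{equation}\label{rec}
Z_w(U)=Z_w(U-i)-\sum_{i\in S\subseteq U}w(S)Z_w(U\setminus S).
\end{equation}
When $Z_w(U-i)\ne0$ we set
\begin{equation}\label{f}
f_w(U,i)=1-\frac{Z_w(U)}{Z_w(U-i)}=\sum_{i\in S\subseteq U}w(S)\frac{Z_w(U\setminus S)}{Z_w(U-i)}.
\end{equation}

A cycle of $B\in\mathcal{B}_n$ means a simple directed cycle of its digraph, and its weight is the product of its entries. Let $w_B(S)$ be the total weight of the cycles with vertex set $S$. Expanding the determinant over permutations gives
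\begin{equation}\label{det}
Z_{w_B}(U)=\det(I-B[U]),\qquad w_{\diag(x)B}(S)=x^Sw_B(S),
\end{equation}
where $B[U]$ is the principal submatrix on $U$. Hence $w_B$ is subcritical if and only if $\rho(B)<1$.

The function $Z_w$ is the polymer partition function of Gruber and Kunz \cite{GK}. The next lemma is known in that setting \cite{SS}; we include its short proof.

\begin{lemma}\label{mono}
Let $w$ be subcritical.
\begin{itemize}
\item[\rm(i)] $0<Z_w(U)\le1$, $\;0\le f_w(U,i)<1$ and $\sum_{S\ni i}w(S)<1$.
\item[\rm(ii)] If $w'$ is complex-valued and $|w'|\le w$, then $Z_{w'}(U)\ne0$ for all $U$.
\item[\rm(iii)] If $0\le w'\le\sigma w$ with $0\le\sigma\le1$, then $w'$ is subcritical and $f_{w'}(U,i)\le\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{rec}), $Z_w(U)$ does not increase when $U$ is enlarged, and $Z_w(\emptyset)=1$. Thus the ratios in the sum in (\ref{f}) are at least $1$, and (i) follows.

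For (ii) we show by induction on $|U|$ that $Z_{w'}(U)\ne0$ and
\begin{equation}\label{ratio}
|Z_{w'}(V)/Z_{w'}(U)|\le Z_w(V)/Z_w(U),\qquad V\subseteq U.
\end{equation}
For $i\in U$, the hypothesis for $U-i$ and (\ref{f}) give $|f_{w'}(U,i)|\le f_w(U,i)<1$. This proves $Z_{w'}(U)\ne0$ and (\ref{ratio}) for $V=U-i$. Multiplying by the inequality for $V\subseteq U-i$ gives the general case.

In (iii) the numbers $f_{w'}(U,i)$ are real and less than $1$, so all $Z_{w'}(U)$ are positive. Finally, (\ref{f}) and (\ref{ratio}) give $f_{w'}\le\sigma f_w\le\sigma$.
\end{proof}

The golden ratio enters through the following lemma. The proof is an induction on ratios in the manner of \cite{GK,HL}, carried out against two comparison functions at once.

\begin{lemma}\label{mix}
Let $a$ and $b$ be subcritical, $0\le\lambda\le1$ and $\tau=1/\varphi$. Then
\[
w(S)=\tau^{|S|}\bigl(\lambda a(S)+(1-\lambda)b(S)\bigr)
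\]
is subcritical.
\end{lemma}

\begin{proof}
By symmetry assume $\lambda\ge1/2$. Put $\theta_1=1-(1-\lambda)\tau$ and $\theta_2=\tau$. Then $\theta_1\ge\lambda$ and $\theta_1\ge1-\tau/2\ge\tau$. Define
\[
w_1(S)=\lambda(\tau/\theta_1)^{|S|}a(S),\qquad w_2(S)=(1-\lambda)b(S),
\]
so that $w(S)=\theta_1^{|S|}w_1(S)+\theta_2^{|S|}w_2(S)$. Write $Z_k=Z_{w_k}$ and $f_k=f_{w_k}$.

Since $|S|\ge2$, Lemma \ref{mono}(iii) shows that $w_1$ and $w_2$ are subcritical, with $f_1\le\lambda\tau^2/\theta_1^2$ and $f_2\le1-\lambda$. As $\tau^2=1-\tau$, we obtain
\begin{equation}\label{budget}
\theta_1f_1\le1-\theta_2,\qquad \theta_2f_2\le1-\theta_1 .
\end{equation}

We prove by induction on $|U|$ that $Z_w(U)>0$ and
\begin{equation}\label{ind}
\frac{Z_w(U)}{Z_w(U-i)}\ge\theta_k\frac{Z_k(U)}{Z_k(U-i)},\qquad i\in U,\quad k=1,2.
\end{equation}
Let $i\in S\subseteq U$. Delete the $|S|-1$ elements of $S-i$ from $U-i$ one at a time. The induction hypothesis gives, for both values of $k$,
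\[
\frac{Z_w(U\setminus S)}{Z_w(U-i)}\le\theta_k^{1-|S|}\frac{Z_k(U\setminus S)}{Z_k(U-i)}.
\]
Substitution in (\ref{f}) yields $f_w\le\theta_1f_1+\theta_2f_2$ at $(U,i)$. By (\ref{budget}),
\[
1-f_w\ge1-\theta_1f_1-\theta_2f_2\ge\theta_k(1-f_k)>0,\qquad k=1,2.
\]
This is (\ref{ind}), and it implies $Z_w(U)>0$.
\end{proof}

The next two lemmas supply the matrices for our lower bounds.

\begin{lemma}\label{two}
For $S,T\in\mathcal{S}_n$ and numbers $a,b\ge0$ there is $B\in\mathcal{B}_n$ such that
\[
\det(I-\diag(x)B)=1-ax^S-bx^T\quad\text{for all }x.
\]
\end{lemma}

\begin{proof}
Arcs whose weight is not specified have weight $1$. If $S=T$, take one cycle through $S$ of weight $a+b$.

Suppose that $S\ne T$ and $S\cap T\ne\emptyset$. Take a path through $S\cap T$ from $i$ to $j$, where $i=j$ if $|S\cap T|=1$. Add a path of weight $a$ from $j$ to $i$ with interior $S\setminus T$, and a path of weight $b$ from $j$ to $i$ with interior $T\setminus S$. If one interior is empty, then $|S\cap T|\ge2$, so no loop occurs. There are just two cycles, and they intersect.

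Suppose that $S\cap T=\emptyset$. Take a path through $S$ and a path through $T$. From the last vertex of each path add an arc of weight $a$ to the first vertex of $S$ and an arc of weight $b$ to the first vertex of $T$. The cycles have vertex sets $S$, $T$, $S\cup T$ and weights $a$, $b$, $ab$. The determinant is $(1-ax^S)(1-bx^T)-abx^Sx^T$.
\end{proof}

\begin{lemma}\label{sun}
Suppose that $B\in\mathcal{B}_n$ has exactly $m+1$ cycles, $m\ge1$. Let $m$ of them have weight $a>0$ and pairwise disjoint vertex sets $R_1,\dots,R_m$. Let the last have weight $b>0$ and a vertex set $T$ that meets every $R_j$. Then
\begin{equation}\label{ito}
\det(I-\diag(x)B)=\prod_{j=1}^m(1-ax^{R_j})-bx^T.
\end{equation}
If $x>0$, all $ax^{R_j}<1$ and {\rm(\ref{ito})} is nonnegative, then $\rho(\diag(x)B)\le1$.
\end{lemma}

\begin{proof}
The formula follows from (\ref{det}). Under the last hypotheses, its value strictly increases when $x$ is replaced by $tx$ with $0\le t<1$.
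\end{proof}

Polynomials of the shape (\ref{ito}) also occur in Ito's description \cite{It} of the eigenvalue region of stochastic matrices. For the complexity result we need the following consequence of Petrank's theorem on bounded three-dimensional matching.

\begin{lemma}[\cite{Pe}]\label{pet}
There are an integer $k\ge3$ and a constant $\eta\in(0,1/2)$ for which the following task is NP-hard. Given a family $\mathcal{T}$ of three-element subsets of $\{1,\dots,3m\}$ with $3m+|\mathcal{T}|\le km$, distinguish between the two cases:
\begin{itemize}
\item[\rm(Y)] $\mathcal{T}$ contains $m$ pairwise disjoint triples;
\item[\rm(N)] every pairwise disjoint subfamily has at most $(1-2\eta)m$ triples.
\end{itemize}
\end{lemma}

\section{$G$-function pairs and universal functions}

In this section we identify all data that can be accepted within the framework of \cite{So}, and the part of them accepted by the thirteen families.

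\begin{definition}
Let $F:\mathbb{R}^n_+\times\mathbb{R}^n_+\to\mathbb{R}^m_+$, $m\ge1$, be nondecreasing in all variables. We call $F$ universal if, for all $g,h\in\G_n$ and all $A$, the inequality
\[
F(d(A),d(A))>F(g(A),h(A))
\]
implies that $A$ is nonsingular.
\end{definition}

In the notation of \cite{So} this means $\G_n\times\G_n\subseteq\G^F$. By \cite[Theorem 3.4]{So}, all members of the thirteen families are universal.

For $S\in\mathcal{S}_n$ and $0\le\lambda\le1$ put
\[
H_{\lambda,S}(x,y)=\left(\frac{\lambda}{x^S}+\frac{1-\lambda}{y^S}\right)^{-1}.
\]
For fixed $\lambda$ we extend this function to $x,y\ge0$ by continuity.

\begin{definition}
Let $p,q>0$. A matrix $B\in\mathcal{B}_n$ is admissible for $(p,q)$ if $\rho_p(B)\le1$ and $\rho_q(B)\le1$. We define
\begin{align*}
\Phi(p,q)&=\max\{\rho(B): B\text{ is admissible for }(p,q)\},\\
\Omega(p,q)&=\min_{0\le\beta\le1}\ \max_{|S|=2}\ \bigl[(p^S)^\beta(q^S)^{1-\beta}\bigr]^{1/2},\\
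\Psi(p,q)&=\min_{0\le\lambda\le1}\ \max_{S\in\mathcal{S}_n}\ H_{\lambda,S}(p,q)^{1/|S|}.
\end{align*}
\end{definition}

The three functions are positive, nondecreasing and homogeneous of degree one in $(p,q)$. The maximum defining $\Phi$ is attained. Indeed, we may keep only an irreducible principal block of $B$ with the largest spectral radius. A diagonal similarity by the Perron vector of the corresponding block of $\diag(p)^{-1}B$ then gives
\begin{equation}\label{norm}
B\one\le p,
\end{equation}
and the admissible matrices satisfying (\ref{norm}) form a compact set.

\begin{theorem}\label{opt}
For positive vectors $d,u,v$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $F(d,d)>F(u,v)$ for some universal $F$;
\item[\rm(ii)] $A$ is nonsingular whenever $d(A)=d$, $g(A)=u$ and $h(A)=v$ for some $g,h\in\G_n$;
\item[\rm(iii)] $\Phi(u/d,v/d)<1$.
\end{itemize}
\end{theorem}

\begin{proof}
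By definition, (i) implies (ii).

If (iii) fails, then after scaling there is a matrix $B$ admissible for $(u/d,v/d)$ with $\rho(B)=1$. The matrix $A=\diag(d)(I-B)$ is singular, and $\rho_u(B(A))\le1$, $\rho_v(B(A))\le1$. By Lemma \ref{fan}(ii), statement (ii) fails.

Now assume (iii). For $i\in\N$ define
\[
F_i(x,y)=\begin{cases}0,&\text{if $x_i<d_i$, or if $x\le u$ and $y\le v$},\\ 1,&\text{otherwise.}\end{cases}
\]
Then $F$ is nondecreasing and $F(u,v)=0$. We cannot have both $d\le u$ and $d\le v$, because $\Phi(\one,\one)=1$. Hence $F(d,d)=\one$.

Suppose that $F(d(A),d(A))>F(g(A),h(A))$ with $g,h\in\G_n$. Then $d(A)\ge d$, and either $g(A)<d$, or $g(A)\le u$ and $h(A)\le v$. In the first case $A$ is nonsingular. In the second, Lemma \ref{fan}(i) shows that $\diag(d)^{-1}B(A)$ is admissible for $(u/d,v/d)$, so $A\in GDD$. Thus $F$ is universal.
\end{proof}

Consequently, the diagonal $td$ is accepted by some universal function exactly when $t>\Phi(u/d,v/d)$. It satisfies (\ref{OB}) for some $\beta$ exactly when $t>\Omega(u/d,v/d)$. Since (\ref{OB}) is given by a universal function, namely $F_{2,\beta}$ of \cite{So}, we have
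\begin{equation}\label{PO}
\Phi\le\Omega .
\end{equation}

The 27 conditions in \cite[Theorems 4.1 and 4.4]{So} include (\ref{OB}) and all thirteen families. Write $d=d(A)$, $u=g(A)$, $v=h(A)$, and replace each weighted arithmetic mean in these conditions by the corresponding geometric mean, which is no larger. Each condition then implies one of the form
\begin{equation}\label{song}
d_i^\alpha d_j^{1-\alpha}>\bigl(u_i^\beta v_i^{1-\beta}\bigr)^\alpha\bigl(u_j^{\gamma}v_j^{1-\gamma}\bigr)^{1-\alpha},\qquad i\ne j,
\end{equation}
with $\alpha,\beta\in[0,1]$ and $\gamma\in\{\beta,1-\beta\}$.

\begin{theorem}\label{collapse}
Let $d,u,v>0$. At least one of the conditions of \cite[Theorems 4.1 and 4.4]{So} holds for these vectors, with some values of its parameters, if and only if $\Omega(u/d,v/d)<1$.
\end{theorem}

\begin{proof}
It suffices to show that (\ref{song}) implies $\Omega(u/d,v/d)<1$. Put $x_i=u_i^\beta v_i^{1-\beta}/d_i$ and $y_i=u_i^\gamma v_i^{1-\gamma}/d_i$. Choose two-element sets $S$ and $T$ that maximize $x^S$ and $y^T$. We can label them $S=\{i,i'\}$ and $T=\{j,j'\}$ so that $i\ne j$ and $i'\ne j'$. Multiplying (\ref{song}) for $(i,j)$ and $(i',j')$ gives $(x^S)^\alpha(y^T)^{1-\alpha}<1$. Hence $x^S<1$ or $y^T<1$, which is (\ref{OB}) with parameter $\beta$ or $\gamma$.
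\end{proof}

The ratio $\Omega/\Phi$ is therefore the exact factor by which the criteria of \cite{So} can be improved at given data.

\section{Some sharp criteria for generalized diagonally dominant matrices}

We first show that the explicit quantity $\Psi$ determines $\Phi$ within a factor independent of $n$.

\begin{theorem}\label{golden}
For all $n\ge2$ and $p,q>0$,
\[
\Psi(p,q)\le\Phi(p,q)\le\varphi\,\Psi(p,q).
\]
If $n\le3$, then $\Phi=\Psi$.
\end{theorem}

\begin{proof}
By homogeneity assume $\Psi=1$. Put $x=\one/p$ and $y=\one/q$.

For every $\lambda\in[0,1]$ there is $S$ with $\lambda x^S+(1-\lambda)y^S\le1$. By the separation theorem, the convex hull of the points $(x^S,y^S)$, $S\in\mathcal{S}_n$, meets the quadrant $(-\infty,1]^2$. A point of the intersection with least coordinate sum lies on the boundary of this polygon. So there are $S,T\in\mathcal{S}_n$ and $a,b\ge0$ with
\[
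a+b=1,\qquad ax^S+bx^T\le1,\qquad ay^S+by^T\le1 .
\]
The matrix of Lemma \ref{two} is then admissible and has spectral radius $1$. Hence $\Phi\ge1$.

For the upper bound, choose $\lambda$ with $\lambda x^S+(1-\lambda)y^S\ge1$ for all $S\in\mathcal{S}_n$. Let $B$ be admissible and $0<s<1$. The functions $a=w_{s\diag(x)B}$ and $b=w_{s\diag(y)B}$ are subcritical, and (\ref{det}) gives
\[
w_{sB}\le\lambda a+(1-\lambda)b .
\]
By Lemmas \ref{mix} and \ref{mono}(iii), $w_{sB/\varphi}$ is subcritical. Thus $\rho(B)<\varphi/s$, and we let $s\to1$.

If $n\le3$, no two members of $\mathcal{S}_n$ are disjoint, so $Z_w(U)$ is affine in $w$. Then $\lambda a+(1-\lambda)b$ is itself subcritical, and the same argument gives $\rho(B)\le1$.
\end{proof}

The lower bound is attained at $p=q=\one$. Next we prove that the upper bound is best possible.

\begin{theorem}\label{sharp}
Let $C_n$ be the supremum of $\Phi(p,q)/\Psi(p,q)$ over positive $p,q\in\mathbb{R}^n$. Then $C_n\ge2/\sqrt3$ for $n\ge4$, and
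\[
\varphi-O\!\left(\frac{\log n}{n}\right)\le C_n\le\varphi .
\]
\end{theorem}

\begin{proof}
Appending a sufficiently small common coordinate to $p$ and $q$ leaves $\Psi$ unchanged and does not decrease $\Phi$. Hence $C_n$ is nondecreasing, and we may take $n=2m$ with $m\ge2$.

Name the indices $1,\dots,m,1',\dots,m'$. Put $R_j=\{j,j'\}$, $T=\{1,\dots,m\}$ and $T'=\{1',\dots,m'\}$. Define
\[
\delta_j=3^{j-1}\quad(j<m),\qquad\delta_m=-\sum_{j<m}3^{j-1},\qquad\delta_{j'}=-\delta_j .
\]
For an index set $S$ let $\xi_j=|S\cap\{j\}|-|S\cap\{j'\}|$. Then $\delta(S)=\sum_{j<m}(\xi_j-\xi_m)3^{j-1}$. Since $|\xi_j-\xi_m|\le2$, this vanishes only when all $\xi_j$ are equal. Thus $\delta(S)=0$ only for $T$, for $T'$ and for unions of the sets $R_j$.

Fix $\lambda,\varepsilon\in(0,1)$. Let $p=\one/x$ and $q=\one/y$, where
\begin{align*}
x_j&=\varepsilon M^{\delta_j},& x_{j'}&=(\lambda\varepsilon)^{-1}M^{-\delta_j},\\
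y_j&=(1-\lambda)^{-1/m}M^{-\delta_j},& y_{j'}&=\varepsilon(1-\lambda)^{1/m}M^{\delta_j}.
\end{align*}
For every $M>0$ we have
\[
x^{R_j}=\frac1\lambda,\quad y^{R_j}=\varepsilon,\quad x^T=\varepsilon^m,\quad y^T=\frac1{1-\lambda},\quad x^{T'}=(\lambda\varepsilon)^{-m}.
\]
It follows that $\lambda x^S+(1-\lambda)y^S\ge1$ for every $S\in\mathcal{S}_n$ with $\delta(S)=0$. If $\delta(S)\ne0$, then $x^S$ or $y^S$ tends to infinity with $M$. So for large $M$ the inequality holds for all $S$, and $\Psi(p,q)\le1$.

Let $B$ consist of a $2$-cycle of weight $a=\lambda(1-\varepsilon)$ on each $R_j$, and the cycle $1\to2\to\cdots\to m\to1$ of weight $b=(1-\lambda)(1-\varepsilon)^m$. There are no other cycles. We have
\[
\prod_j(1-ax^{R_j})=\varepsilon^m\ge bx^T,\qquad\prod_j(1-ay^{R_j})\ge(1-\varepsilon)^m=by^T .
\]
By Lemma \ref{sun}, $B$ is admissible. By (\ref{ito}), the positive solution $z$ of $z-a/z=b^{1/m}$ is an eigenvalue of $B$. Therefore $C_{2m}\ge z$. Letting $\varepsilon\to0$, we get
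\[
C_{2m}\ge\frac12\left[(1-\lambda)^{1/m}+\sqrt{(1-\lambda)^{2/m}+4\lambda}\,\right].
\]
For $m=2$ and $\lambda=2/3$ the right side is $2/\sqrt3$. For $\lambda=1-1/m$ it is $\varphi-O(m^{-1}\log m)$.
\end{proof}

\begin{corollary}\label{crit}
The following statements hold.
\begin{itemize}
\item[\rm(a)] Let $g,h\in\G_n$ and $\lambda\in[0,1]$. Then $A\in GDD$, provided
\[
d(A)^S>\varphi^{|S|}H_{\lambda,S}(g(A),h(A))\quad\text{for all }S\in\mathcal{S}_n.
\]
For $n\le3$ the factor $\varphi^{|S|}$ can be omitted.
\item[\rm(b)] No constant $C\in(0,\varphi)$ can replace $\varphi$ in {\rm(a)} for all $n$ and $\lambda$, even if only nonsingularity is required.
\item[\rm(c)] If $d,u,v>0$ and $F(d,d)>F(u,v)$ for a universal $F$, then there is $\lambda\in[0,1]$ with $d^S>H_{\lambda,S}(u,v)$ for all $S\in\mathcal{S}_n$.
\end{itemize}
\end{corollary}

\begin{proof}
The hypothesis of (a) forces $d=d(A)>0$. By continuity it still holds with some positive $u\ge g(A)$ and $v\ge h(A)$ in place of $g(A)$ and $h(A)$. Theorem \ref{golden} gives $\Phi(u/d,v/d)<1$. By Lemma \ref{fan}(i), $\diag(d)^{-1}B(A)$ is admissible, so $A\in GDD$.

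For (b), Theorem \ref{sharp} provides $p,q$ with $C\Psi(p,q)<\Phi(p,q)=1$. Theorem \ref{opt} with $d=\one$ then gives a singular matrix that satisfies the condition with constant $C$.

Part (c) follows from Theorem \ref{opt} and $\Psi\le\Phi$.
\end{proof}

In the language of \cite{So}, part (a) says that $(\varphi g,\varphi h)$ is a $G$-function pair induced by $[H_{\lambda,S}]_{S\in\mathcal{S}_n}$.

We now determine the largest possible improvement on (\ref{OB}). Let
\[
\Delta(p,q)=\max_{i,j}\log\frac{p_iq_j}{p_jq_i}
\]
be Hilbert's projective distance. Note that $\Delta(u/d,v/d)=\Delta(u,v)$.

\begin{theorem}\label{cosh}
For $p,q>0$ and $\Delta=\Delta(p,q)$,
\[
\Psi\le\Phi\le\Omega\le\sqrt{\cosh(\Delta/4)}\;\Psi .
\]
For every $n\ge3$ and $\Delta\ge0$, the supremum of $\Omega/\Phi$ over positive pairs at distance $\Delta$ equals $\sqrt{\cosh(\Delta/4)}$. For $n=3$ it is attained.
\end{theorem}

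\begin{proof}
By Theorem \ref{golden} and (\ref{PO}), only the last inequality of the chain remains. Assume $\Omega=1$, let $\beta$ attain the minimum, and put $\delta_i=\log(p_i/q_i)$. Call a two-element set $S$ active if $(p^S)^\beta(q^S)^{1-\beta}=1$. The logarithm of the left side is affine in $\beta$ with slope $\delta(S)$.

If some two-element set has $p^S\ge1$ and $q^S\ge1$, then $\Psi\ge1$ and we are done. This happens if an active set has $\delta(S)=0$. It also happens if $\beta=0$, since minimality then gives an active set with $\delta(S)\ge0$, and likewise if $\beta=1$.

In the remaining case there are active sets $S,T$ with $\delta(S)>0>\delta(T)$. We may assume that they intersect. Indeed, if $S=\{i,j\}$ and $T=\{k,l\}$ are disjoint, the values belonging to $\{i,k\}$ and $\{j,l\}$ are at most $1$ and have product $1$. So $\{i,k\}$ is active, and it can replace $S$ or $T$ according to the sign of its slope.

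Put $a=\delta(S)$, $b=-\delta(T)$ and $s=a+b$. Since $S$ and $T$ intersect, $s\le\Delta$. We have
\[
p^S=e^{(1-\beta)a},\quad q^S=e^{-\beta a},\quad p^T=e^{-(1-\beta)b},\quad q^T=e^{\beta b}.
\]
With $\mu=e^{-\beta a}(1-e^{-b})$ and $\nu=e^{-(1-\beta)b}(1-e^{-a})$ it follows that
\[
\frac\mu{p^S}+\frac\nu{p^T}=\frac\mu{q^S}+\frac\nu{q^T}=1-e^{-s}.
\]
Hence, for every $\lambda$, one of $1/H_{\lambda,S}(p,q)$ and $1/H_{\lambda,T}(p,q)$ is at most
\[
V=\frac{1-e^{-s}}{\mu+\nu}.
\]
Thus $\Psi\ge V^{-1/2}$.

Let $\ell(t)=\log\bigl(2\sinh(t/2)/t\bigr)$, so that $\log(1-e^{-t})=\log t-t/2+\ell(t)$. We have $\ell(0)=\ell'(0)=0$ and $\ell''(t)=t^{-2}-(2\sinh(t/2))^{-2}>0$ for $t>0$. Therefore $t\ell(t)$ is convex on $[0,\infty)$. The weighted arithmetic-geometric mean inequality and this convexity give
\begin{align*}
\log(\mu+\nu)&\ge\frac bs\log\frac{s\mu}{b}+\frac as\log\frac{s\nu}{a}\\
&=\log s-\frac s2+\frac{a\ell(a)+b\ell(b)}{s}\ \ge\ \log s-\frac s2+\ell(s/2).
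\end{align*}
Consequently $\log V\le\ell(s)-\ell(s/2)=\log\cosh(s/4)$. This proves the inequality.

For sharpness let $\kappa=e^{\Delta/2}\ge1$ and
\begin{equation}\label{ex}
p=(1+\kappa,\,1,\,1/\kappa)^T,\qquad q=(1+\kappa,\,1/\kappa,\,1)^T .
\end{equation}
These vectors are at distance $\Delta$. The sets $\{1,2\}$ and $\{1,3\}$ show that
\[
\Omega^2\ge(1+\kappa)/\sqrt\kappa=2\cosh(\Delta/4).
\]
The values of $H_{1/2,S}(p,q)$ on $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{1,2,3\}$ are $2$, $2$, $1/\kappa$, $1+1/\kappa$. Hence $\Phi=\Psi\le\sqrt2$, and the bound is attained for $n=3$.

For $n>3$, append coordinates $p_i=q_i=\varepsilon$. This preserves $\Delta$ and does not decrease $\Omega$. Choose maximizers for $\Phi$ that satisfy (\ref{norm}). Every limit point as $\varepsilon\to0$ has zero rows after the third, and its leading $3\times3$ block is admissible for (\ref{ex}). So $\limsup_{\varepsilon\to0}\Phi\le\sqrt2$, which completes the proof.
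\end{proof}

The data (\ref{ex}) come from ordinary row and column sums. For $t>0$ let
\[
A=\left[\begin{array}{ccc}t&1&\kappa\\ \kappa&t\kappa&0\\ 1&0&t\kappa\end{array}\right].
\]
Then $r(A)/d(A)=p/t$ and $c(A)/d(A)=q/t$. Corollary \ref{crit}(a) for $n=3$ shows that $A\in GDD$ for every $t>\sqrt2$. This is exact, since $\det A=t\kappa^2(t^2-2)$. By Theorem \ref{collapse}, each of the 31 conditions of \cite[Theorem 4.7]{So} requires $t^2>\sqrt\kappa+1/\sqrt\kappa$.

Finally, we consider computation. To approximate $\Phi$ within a factor $C$ means to output a number in $[\Phi,C\Phi]$.

\begin{theorem}\label{hard}
Let the input be positive rational vectors $p,q$ of arbitrary length, written in binary.
\begin{itemize}
\item[\rm(a)] For every $\varepsilon>0$, $\Phi(p,q)$ can be approximated within $\varphi+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.
\item[\rm(b)] There is an absolute constant $C>1$ such that approximating $\Phi(p,q)$ within $C$ is NP-hard.
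\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\omega=1+1/J$ with $J$ a positive integer. Round all coordinates up to integer powers of $\omega$. This increases $\Psi$ by a factor of at most $\omega$. The exponents are polynomially bounded in $J$ and the input size. Hence the triples
\[
(|S|,\ \log_\omega p^S,\ \log_\omega q^S)
\]
take polynomially many values, and these can be listed by processing one index at a time.

The statement $\Psi\le t$ says that the inequalities $\lambda/p^S+(1-\lambda)/q^S\ge t^{-|S|}$ have a common solution $\lambda\in[0,1]$. This can be decided from the list. Since $\Psi$ lies between the least and the greatest coordinate of the data, we can find in polynomial time the least power $t$ of $\omega$ that passes the test. For the original data, Theorem \ref{golden} gives $\Phi\le\varphi t\le\varphi\omega^2\Phi$. Take $J$ of order $1/\varepsilon$.

(b) We reduce from Lemma \ref{pet}. Fix $\varepsilon$, the reciprocal of an integer, so small that
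\begin{equation}\label{eps}
(\varepsilon/10)^{1-\eta}>2^{k+1}\varepsilon .
\end{equation}
In particular $2^{k+1}\varepsilon<1$. Let $E=\{1,\dots,3m\}$ and $W=E\cup\mathcal{T}$, so that $|W|\le km$. The index set is $W\cup\{0\}$, and $n$ denotes its size.

We use the standard encoding of multisets by power sums. Put $s=\lceil k/\eta\rceil$ and $L=3s(3m)^{3s}+1$, and define
\[
\delta_0=0,\qquad\delta_l=\sum_{j=0}^{3s}l^jL^j\quad(l\in E),\qquad\delta_\sigma=-\sum_{l\in\sigma}\delta_l\quad(\sigma\in\mathcal{T}).
\]
Call $S$ balanced if $\delta(S)=0$. For a multiset of at most $3s$ elements of $E$, the base $L$ digits of the sum of the $\delta_l$ are its power sums of orders $0,\dots,3s$. By Newton's identities they determine the multiset. So if $S\subseteq W$ is nonempty and balanced and $|S|\le s$, then $S\cap E$ is the multiset union of the triples in $S$. In particular, $S$ contains a triple together with its three elements. In case (N), the number of pairwise disjoint nonempty balanced subsets of $W$ is therefore at most
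\begin{equation}\label{pack}
(1-2\eta)m+km/s\le(1-\eta)m .
\end{equation}

Let $M=n!\,\varepsilon^{-m}$, $p=\one/x$ and $q=\one/y$, where
\[
x_0=3^{-m},\quad y_0=\varepsilon^{-m},\qquad x_i=M^{\delta_i},\quad y_i=\tfrac12M^{-\delta_i}\quad(i\in W).
\]
As $s$ is a constant, the $|\delta_i|$ are polynomially bounded in $m$. Thus the data can be written in polynomial time.

Consider case (Y). Each triple of a perfect matching, together with its elements, forms a balanced set $R_j$ of size $4$. Arrange each $R_j$ as a path with unit weights, and close it by an arc of weight $1-\varepsilon$. Join the $m$ paths in series and return through the vertex $0$, so as to form a cycle of weight $(3\varepsilon)^m$ on $T=\{0\}\cup\bigcup_jR_j$. The resulting matrix $B$ has no other cycles. Since
\[
x^{R_j}=1,\quad x^T=3^{-m},\quad y^{R_j}=1/16,\quad y^T=(16\varepsilon)^{-m},
\]
Lemma \ref{sun} shows that $B$ is admissible. At $t=(1+\varepsilon)^{-1/4}>2/3$ we have
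\[
\det(I-tB)=t^{4m}\bigl[(2\varepsilon)^m-t(3\varepsilon)^m\bigr]<0 .
\]
Hence $\Phi>(1+\varepsilon)^{1/4}$.

Consider case (N). Let $B$ be admissible, $0<t\le1-\varepsilon/10$ and $w=w_{tB}$. Let $w'$ equal $w$ on balanced sets and $0$ on the others. Put $\theta=(2^k\varepsilon)^m<1$. The functions $x^Sw(S)$ and $y^Sw(S)$ are subcritical, so Lemma \ref{mono}(i) gives three estimates.
\begin{itemize}
\item If $S$ is not balanced, then $\max(x^S,y^S)\ge2^{-km}M$. Hence $w(S)\le\theta/n!$.
\item If $S$ is balanced and $0\in S$, then $y^S\ge1/\theta$. Hence $\sum_{S\ni0}w'(S)\le\theta$.
\item If $S\subseteq W$ is balanced, then $x^S=1$. Hence $w(S)<1$.
\end{itemize}
All values of $w$ are thus at most $1$, and $Z_w$ has at most $n!$ terms. It follows that
\begin{equation}\label{err}
|\det(I-tB)-Z_{w'}(W\cup\{0\})|\le\theta .
\end{equation}

On subsets of $W$ we have $w'\le t\,w_{\sqrt t\diag(x)B}$, because $t^{|S|}\le t\cdot t^{|S|/2}$. Apply Lemma \ref{mono} on the index set $W$. It shows that $0<Z_{w'}(U)\le1$ for $U\subseteq W$, and that the polynomial $P(\zeta)=Z_{\zeta w'/t}(W)$ has no zero with $|\zeta|\le1$. Also $P(0)=1$, and $\deg P\le(1-\eta)m$ by (\ref{pack}). Factoring $P$ into linear factors gives
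\[
Z_{w'}(W)=P(t)\ge(1-t)^{\deg P}\ge(\varepsilon/10)^{(1-\eta)m}.
\]
Now (\ref{rec}) at $i=0$, (\ref{err}) and (\ref{eps}) yield
\[
\det(I-tB)\ge(\varepsilon/10)^{(1-\eta)m}-2\theta>0 .
\]
This holds for all $0<t\le1-\varepsilon/10$, so $\Phi<(1-\varepsilon/10)^{-1}$.

The bounds in the two cases differ by the constant factor $(1+\varepsilon)^{1/4}(1-\varepsilon/10)>1$. This proves (b).
\end{proof}

\section{Matrix eigenvalue inclusion regions}

In this section we transfer the results to the complex plane. Fix $A$ and $g,h\in\G_n$, and assume that $u=g(A)$ and $v=h(A)$ are positive. Write $d_z=d(zI-A)$. The region $\Gamma(A,F,g,h)$ of \cite{So} is the set of $z\in\mathbb{C}$ for which $F(d_z,d_z)>F(u,v)$ fails.

\begin{definition}
For $\Theta\in\{\Phi,\Omega,\Psi\}$ and $t>0$, let
\[
\Gamma_\Theta(t)=\{a_{1,1},\dots,a_{n,n}\}\cup\{z: d_z>0,\ \Theta(tu/d_z,tv/d_z)\ge1\}.
\]
\end{definition}

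Thus $t$ multiplies all radii. The region $\Gamma_\Psi(t)$ has the explicit form
\[
\Gamma_\Psi(t)=\bigcap_{0\le\lambda\le1}\ \bigcup_{S\in\mathcal{S}_n}\Bigl\{z:\prod_{i\in S}|z-a_{i,i}|\le t^{|S|}H_{\lambda,S}(u,v)\Bigr\}.
\]

\begin{theorem}
Let $u=g(A)>0$, $v=h(A)>0$ and $K=\sqrt{\cosh(\Delta(u,v)/4)}$.
\begin{itemize}
\item[\rm(a)] $\Gamma_\Phi(1)$ is the intersection of $\Gamma(A,F,g,h)$ over all universal $F$. It is also the set of all eigenvalues of matrices $A'$ with $D(A')=D(A)$, $g'(A')=u$ and $h'(A')=v$ for some $g',h'\in\G_n$. In particular it contains the spectrum of $A$.
\item[\rm(b)] $\Gamma_\Omega(1)$ is the intersection, over all parameter values, of the 27 regions of \cite[Definition 5.1]{So} for the pair $(g,h)$.
\item[\rm(c)] We have
\[
\Gamma_\Omega(1/K)\subseteq\Gamma_\Psi(1)\subseteq\Gamma_\Phi(1)\subseteq\Gamma_\Psi(\varphi)\cap\Gamma_\Omega(1),
\]
and $\Gamma_\Phi(1)=\Gamma_\Psi(1)$ if $n\le3$.
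\item[\rm(d)] In {\rm(c)}, $K$ cannot be replaced by a smaller function of $\Delta(u,v)$ for any $n\ge3$, and $\varphi$ cannot be replaced by a smaller constant independent of $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $z$ be an eigenvalue of a matrix $A'$ as in (a). Applying universality to $zI-A'$ shows that $z$ lies in every $\Gamma(A,F,g,h)$. By Theorem \ref{opt}, the intersection of these regions lies in $\Gamma_\Phi(1)$.

Conversely, let $z\in\Gamma_\Phi(1)$. If $z$ is a diagonal entry, take $A'=D(A)$. Otherwise choose $B$ admissible for $(u/d_z,v/d_z)$ with $\rho(B)=1$, and take
\[
A'=D(A)+(zI-D(A))B .
\]
In both cases $zI-A'$ is singular, and Lemma \ref{fan}(ii) supplies $g'$ and $h'$. This proves (a).

Each of the 27 regions contains the diagonal entries. At all other points, (b) is Theorem \ref{collapse}. Part (c) follows from Theorems \ref{golden} and \ref{cosh}.

By Lemma \ref{fan}(ii), every positive pair $(p,q)$ occurs as $(u/d_z,v/d_z)$ with $A=I$ and $z=0$. Hence suitable multiples of the examples in Theorems \ref{sharp} and \ref{cosh} prove (d).
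\end{proof}

When the row and column sums are positive, part (b) identifies the smallest set in \cite[Theorem 5.7]{So}. It is the intersection over $\beta$ of the regions that Ostrowski obtained from (\ref{OB}).

\section{Conclusion}

For positive data, the reach of all universal functions is described by one extremal Perron root $\Phi$. The criteria of \cite{So} miss it by a factor of at most $\sqrt{\cosh(\Delta/4)}$, and this is sharp for every $n\ge3$. The harmonic criterion (\ref{new}) reduces this unbounded loss to the golden ratio. Its constant cannot be lowered uniformly in $n$, and no polynomial-time method can bring the loss arbitrarily close to one unless $\mathrm{P}=\mathrm{NP}$.

We have not determined $C_n$ for any fixed $n\ge4$, nor the best approximation factor attainable in polynomial time. It would also be of interest to describe the matrices at which $\Phi$ is attained. For three or more $G$-functions, the proof of $\Psi\le\Phi$ would need a substitute for Lemma \ref{two}, which treats only two index sets.

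\end{document}
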